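# Sharp Limits on the Compression Dimension in Bayesian Compressed Mixed-Effects Models with Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

The compressed mixed-effects (CME) model of Sarkar, Khare and Srivastava replaces the covariance of $q$ random effects by a proxy with a $k\times k$ parameter. With $N$ observations and $p=o(N)$ fixed effects, their risk bound requires $k^2\log k=o(p)$, a known error variance, and vanishingly small random effects covariates. We study the posterior that their sampler targets, in which the error variance is unknown. One large cluster can make this posterior inconsistent for the fixed effects, even though the model is correctly specified.

Suppose that the covariates are standard Gaussian, the true random effects covariance is zero, $2k\le q\le N^{O(1)}$, $p=o(k^2)$, and $N^{1/3}\le k=o(N^{1/2})$. If $pk^2/N\to\infty$, the worst posterior error over cluster sizes satisfies
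$$\log(1+\|\beta-\beta_0\|^2)\sim \frac{k^2}{N}\log\frac{pk^2}{N}.$$
If $pk^2/N$ is bounded, the worst squared error has order $pk^4/N^2$. For $p=N^a$ with $0<a<1$, consistency for all cluster sizes in this setting is therefore equivalent to $k^2\log k=o(N)$. A half-Cauchy hyperprior on the scale of the compressed parameter removes the restriction on $k$.

**Keywords:** lower bound; mixed model; posterior inconsistency; random projection; variance prior

## 1 Introduction

### 1.1 Setup

A linear mixed-effects model describes $n$ clusters, of sizes $m_1,\dots,m_n$ summing to $N$, by
$$y_i=X_i\beta+Z_ib_i+\epsilon_i,\qquad b_i\sim\mathcal N(0,\tau^2\Sigma),\qquad \epsilon_i\sim\mathcal N(0,\tau^2I_{m_i}),\tag{1}$$
where $\beta\in\mathbb R^p$ and $b_i\in\mathbb R^q$. Sarkar, Khare and Srivastava (2025), henceforth SKS, make posterior sampling feasible for large $q$ by replacing $\Sigma$ with $S^\top\Gamma RR^\top\Gamma^\top S$. The matrices $S$ and $R$ are random projections, and only $\Gamma\in\mathbb R^{k_1\times k_2}$ is learned.

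Theorem 3.1 of SKS states that the prediction risk vanishes for $k_1\asymp k_2\asymp k$, under growth conditions that include $k^2\log k=o(p)$ and $p=o(N)$. It treats $\tau^2$ as known, truncates the priors, and sends the variance of the entries of $Z_i$ to zero. Their algorithm and simulations make none of these simplifications. We ask how large $k$ may be for the posterior they actually compute.

One might expect little harm from a large $k$. Generalized least squares is unbiased for every fixed working covariance, so a poor covariance model is usually thought to cost only efficiency. We show that the CME posterior can lose consistency, and we find by how much.

### 1.2 Prior Literature on Mixed Models

Li, Cai and Li (2022) obtain optimal rates for sparse fixed effects using a proxy covariance fixed in advance. Bai, Boland and Chen (2023) prove contraction of a fractional posterior with prespecified working covariances. Jeong and Ghosal (2021) give general upper bounds for Bayesian regression with nuisance parameters. Their mixed-model application has fixed $q$ and known error variance. Sarkar, Khare and Ghosh (2023) prove inconsistency for the error covariance in multi-response regression when its dimension is comparable to the sample size. We know of no published lower bound for the fixed effects under the CME posterior.

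### 1.3 Prior Literature on Variance Priors

Nuisance parameters have long been known to cause inconsistency, for variances (Neyman and Scott, 1948) and for Bayesian location estimates (Diaconis and Freedman, 1986). Two papers are closest to our mechanism. Moran, Ročková and George (2019) explain that scaling a high-dimensional prior by the error variance adds pseudo-observations, which bias that variance downward. Finocchio and Schmidt-Hieber (2020) prove inconsistency for the variance under product priors on nuisance means, and they repair it with a hierarchical prior. We take the pseudo-observation viewpoint and the hierarchical repair from these papers. Their negative results concern the variance, whereas ours concern the regression coefficients.

Our upper bounds use the Laplacian of a marginal density, as in Stein (1981), and a soft-maximum interpolation adapted from Chatterjee (2005).

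### 1.4 Our Contributions

All results assume Gaussian fixed effects covariates, $p=o(N)$, and $\|\beta_0\|^2\le N$.

First, we construct an example with Gaussian $Z_i$ and $\Sigma=0$ in which all clusters but one have bounded size. For $p=o(k^2)$ and $k$ between $N^{1/3}$ and a small multiple of $N^{1/2}$, the CME risk is of larger order than the least squares risk $p/N$. It can diverge, and it can stay bounded away from zero when $p=1$.

Second, we show that the example is extremal when $\Sigma=0$ and $k^2=o(N)$. No choice of cluster sizes, $q$, or $Z_i$ gives a worse contraction rate. If $pk^2/N\to\infty$, the bounds on $\log(1+\|\beta-\beta_0\|^2)$ agree in the leading constant.

Third, we identify two ways to avoid the failure when $p\log N=o(N)$. In the setting of the example, it does not occur for any cluster sizes if $k^3\log k=o(N)$. With one additional hyperprior, the contraction bound is free of $k$ for arbitrary $Z_i$ and $\Sigma$, provided the noise variance grows at most polynomially.

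## 2 The Compressed Posterior with One Large Cluster

### 2.1 Model

Stack the clusters into $y\in\mathbb R^N$ and $X\in\mathbb R^{N\times p}$. The working model of SKS is
$$y\sim\mathcal N(X\beta,\tau^2C_\Gamma),\qquad C_\Gamma=\operatorname{diag}_i\big(I_{m_i}+Z_iS^\top\Gamma RR^\top\Gamma^\top SZ_i^\top\big).\tag{2}$$
The matrices $S\in\mathbb R^{k_1\times q}$ and $R\in\mathbb R^{k_2\times q}$ have independent $\mathcal N(0,1/k_1)$ and $\mathcal N(0,1/k_2)$ entries and are independent of the data.

Under the prior, the entries of $\Gamma$ are independent $\mathcal N(0,\sigma_\gamma^2)$. Independently of $\Gamma$, we have $\tau^2\sim\mathcal{IG}(a_0,b_0)$ and $\beta_j\sim\mathcal N(0,\lambda_j^2\delta^2\tau^2)$, with standard half-Cauchy $\lambda_j$ and $\delta$. The hyperparameters $a_0,b_0,\sigma_\gamma>0$ are fixed. We write $\Pi(\cdot\mid y)$ for the posterior and $\Lambda=\operatorname{diag}(\lambda_j^2)$.

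Put $t=\tau^2$, $B=\tau\Gamma$, $d=k_1k_2$, and $d'=d+2a_0+2$. The working covariance $K=tC_\Gamma$ is $tI_N$ plus a matrix that depends on the parameters only through $B$. The prior density of $(t,B)$ is
$$\pi(t,B)\propto t^{-d'/2}\exp\Big\{-\frac{b_0+\|B\|_F^2/(2\sigma_\gamma^2)}{t}\Big\}.\tag{3}$$
Let $\varphi_K$ be the $\mathcal N(0,K)$ density and $\varphi=\varphi_I$. Our analysis rests on the marginal density of the residual vector,
$$F(e)=\int\varphi_K(e)\,\pi(t,B)\,dt\,dB.\tag{4}$$

### 2.2 The Design

Let $k_1=k_2=k$, and fix an integer $m\ge1$. The design $\mathcal D(m,J)$ has
$$m_1,\dots,m_{n-1}\le m,\qquad m_n=k+J.$$

The following informal account motivates it. Given $B$, the prior (3) acts like $k^2$ extra observations that pull $t$ toward zero. The small clusters resist only weakly, because $k$ random slopes can imitate their white noise at a total log-likelihood cost of order $N/k$. In the large cluster, however, $J$ directions have working variance exactly $t$. Once $t$ collapses, those $J$ residuals receive the weight of $k^2$ observations, and the posterior moves $\beta$ to fit them. Fitting them exactly gains about $\frac12k^2\log J$ in log density and costs about $\frac12N\log\{p/(p-J)\}$. Balancing these terms gives the rate below.

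## 3 Theoretical Properties

The data follow (1) with parameters $\beta_0$, $\Sigma_0$, and $\tau_0^2=1$. Thus $y=X\beta_0+\epsilon$, where $\epsilon\mid Z\sim\mathcal N(0,V_0)$ and $V_0=\operatorname{diag}_i(I+Z_i\Sigma_0Z_i^\top)$. Let $\bar\beta(\phi)$ be the posterior mean of $\beta$ given $\phi=(\Gamma,\Lambda,\delta)$. The prediction risk of SKS is
$$\mathcal R=N^{-1}\,\mathbb E\,\mathbb E_{\phi\mid y}\|X\bar\beta(\phi)-X\beta_0\|^2.$$
The posterior has *squared rate* $\varepsilon_N^2$ if $\Pi(\|\beta-\beta_0\|^2>M_N\varepsilon_N^2\mid y)\to0$ in probability for every $M_N\to\infty$. "With high probability" means with probability tending to one.

The first assumption is used throughout.

**(B1)** The entries of $X$ are independent $\mathcal N(0,1)$ and independent of $(Z,S,R,\epsilon)$. Moreover, $p=o(N)$ and $\|\beta_0\|^2\le N$.

The second makes (2) correctly specified, so that no error is due to compression itself.

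**(B2)** $\Sigma_0=0$.

The third takes the distribution of $Z_i$ from the simulations of SKS.

**(B3)** The entries of the $Z_i$ are independent $\mathcal N(0,1)$, $k_1=k_2=k$, and $2k\le q\le N^{C_0}$ for a constant $C_0$.

The results are expressed through
$$x=\frac{pd}{N},\qquad \ell=\frac dN\log(1+x).$$

**Theorem 3.1 (lower bound).** *Assume (B1)–(B3) and $p=o(k^2)$.*

*(a) Suppose that $k^2=o(N)$, $x\to\infty$, and $N=o(k^3\log x)$. Fix $\eta\in(0,1)$, define $r>0$ by $\log(1+r^2)=(1-\eta)\ell$, and use $\mathcal D(m,J)$ with $J=\lfloor pr^2/(1+r^2)\rfloor$. With high probability,*
$$\Pi\{\|\beta-\beta_0\|\le(1-\eta)r\mid y\}\le e^{-\eta N\ell/4}.$$

*(b) Suppose that $k^2\le N/(8m)$, $x=O(1)$, and $N=O(k^3)$, and use $\mathcal D(m,2)$. There is $c>0$ such that, for $r^2=cpk^4/N^2$ and all large $N$, with probability at least $1/3$,*
$$\Pi(\|\beta-\beta_0\|\le r\mid y)\le e^{-cN\ell}.$$

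*In both cases $p\log N=o(N\ell)$, and $\mathcal R$ is at least a constant multiple of $r^2$.*

The theorem holds for every $\beta_0$ allowed by (B1), including $\beta_0=0$, where the Horseshoe density is infinite. With $p=m=1$ and $k^2/N\to\kappa\in(0,1/8)$, part (b) gives inconsistency for a single fixed effect. The next theorem matches both parts when $k^2=o(N)$.

**Theorem 3.2 (matching upper bound).** *Assume (B1), (B2), and $d=o(N)$. The cluster sizes, $q$, and the $Z_i$ are arbitrary. For every $\eta>0$ and $M_N\to\infty$, in probability,*
$$\Pi\Big\{\log(1+\|\beta-\beta_0\|^2)>(1+\eta)\ell+M_N\frac{p\log N+d\min(x,1)}{N}\;\Big|\;y\Big\}\to0.$$

Under the conditions of Theorem 3.1(a), the last term is $o(\ell)$ for slowly growing $M_N$. Since $\log\{1+(1-\eta)^2r^2\}\ge(1-\eta)^3\ell$, the two theorems have the same leading constant. Under the conditions of Theorem 3.1(b) with $k^2=o(N)$, Theorem 3.2 gives the squared rate $pk^4/N^2$.

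We next allow a general $\Sigma_0$, for which (2) is usually misspecified.

**Theorem 3.3 (general covariance, and a repair).** *Assume (B1), and suppose that $\bar\sigma^2=\operatorname{tr}(V_0)/N\le N^{C_0}$ with high probability. The cluster sizes, $q$, $Z_i$, and $\Sigma_0$ are otherwise arbitrary.*

*(a) If $(p+d)\log N=o(N)$, the posterior has squared rate $\bar\sigma^2(p+d)\log N/N$.*

*(b) If $\sigma_\gamma$ is given a standard half-Cauchy prior and $p\log N=o(N)$, the posterior has squared rate $\bar\sigma^2p\log N/N$ for all $k_1$ and $k_2$.*

The last theorem shows that the example needs $k$ to be about $N^{1/3}$ or larger.

**Theorem 3.4 (small compression dimension).** *Assume (B1)–(B3), $p\log N=o(N)$, and $k^3\log k=o(N)$. For arbitrary cluster sizes, the posterior with fixed $\sigma_\gamma$ has squared rate $p\log N/N$.*

For instance, take $p=\lfloor N^{1/2}\rfloor$ and $k=N^{1/3+o(1)}$. The squared rate is at most $N^{-1/2}\log N$ if $k^3\log k/N\to0$. Its worst case jumps to $N^{-1/3+o(1)}$ if $k^3\log k/N\to\infty$.

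**Corollary 3.5.** *Assume (B1)–(B3) and $k^2=o(N)$.*

*(i) Let $p=N^{a+o(1)}$ with $0<a<1$. The posterior is consistent for all sequences of cluster sizes if and only if $k^2\log k=o(N)$. If $k^2\log k/N\to\kappa\in(0,\infty)$, the worst-case limiting squared error is $e^{2a\kappa}-1$. If $k^2\log k/N\to\infty$, then $\mathcal R\to\infty$ for some cluster sizes.*

*(ii) Let $k\ge N^{1/3}$ and $p\log N=o(N)$. The squared rate $p\log N/N$ holds for all sequences of cluster sizes if and only if $k^2=O(p)$.*

*Proof.* Theorem 3.3(a) gives sufficiency in both parts. In (i), along any subsequence with $k^2\log k\ge cN$, Theorems 3.1(a) and 3.2 apply and $\ell\sim2ak^2\log k/N$. For necessity in (ii), pass to a subsequence on which $p=o(k^2)$ and $x$ is bounded or diverges, and apply Theorem 3.1. ∎

The growth conditions of SKS imply $k^2\log k=o(N)$. Part (i) shows that, in its setting, an extension of their theorem to the full posterior cannot go beyond this, even by removing the logarithm. There is no contradiction with their theorem, whose simplifications we have dropped.

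**Remark 3.6.** Theorem 3.1 also holds when random effects supply half of the noise variance. Take $\tau_0^2=1/2$, $\Sigma_0=I_q/q$, and $Nk=o(q)$, and let $P$ project onto the row space of $S$. Given $S$, $b_i$, and $Z_iS^\top$, the noise in cluster $i$ is $\mathcal N\{Z_iPb_i,(\frac12+\|b_i-Pb_i\|^2)I\}$. Its expected Kullback–Leibler divergence from $\mathcal N(0,I)$ is $O(m_ik/q)$. The posterior uses $Z_i$ only through $Z_iS^\top$, so its inputs are within $o(1)$ in total variation of those under (B2).

The proofs of Theorems 3.1–3.4 are in the supplementary material.

## 4 Discussion

The failure comes from fixing the prior scale of $\Gamma$ while multiplying the random effects covariance by $\tau^2$. A half-Cauchy hyperprior (Gelman, 2006) loosens this link. In the sampler of SKS it costs two more inverse-gamma updates, of the kind already used for $\delta$.

Our results support the preference of SKS for small $k$. They report undercoverage at $k=14$ with $N\le432$, but those experiments lie outside the range of Theorem 3.1, and we have run no simulations. We have not determined the worst case for equal cluster sizes, for $p\gg N$, or in the window $k^3\log k\asymp N$. The exact constant for general $\Sigma_0$ is also open.

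# Supplementary Material

## A Theoretical Properties of the Compressed Posterior

The constants $c,C>0$ do not depend on $N$ and may change between appearances. We take $N$ large and write $\|\cdot\|$ for the Euclidean or operator norm. Put $N'=N+2a_0$, $t_0=2b_0/d'$, and
$$h=\beta-\beta_0,\quad \rho(h)=(1+\|h\|^2)^{1/2},\quad v(h)=\frac{(-h,1)}{\rho(h)},\quad v_0=v(0),\quad G=[X,\epsilon].$$
Then $\epsilon-Xh=\rho(h)Gv(h)$, and
$$\|v(h)-v_0\|^2=2\{1-1/\rho(h)\}\le\min\{\|h\|^2,\;2\|h\|^2/\rho(h)^2\}.\tag{5}$$

We use four standard facts. Here $W$ is an $n_1\times n_2$ standard Gaussian matrix.

- **(F1)** If $n_1\ge n_2$, all singular values of $W$ are within $\sqrt{n_2}+u$ of $\sqrt{n_1}$ with probability at least $1-2e^{-u^2/2}$ (Vershynin, 2012, Corollary 5.35).
- **(F2)** For symmetric $Q$ and $u\ge n_2$, we have $\|W^\top QW-\operatorname{tr}(Q)I\|\le C(\sqrt u\|Q\|_F+u\|Q\|)$ with probability at least $1-2e^{-u}$. This is the Hanson–Wright inequality (Rudelson and Vershynin, 2013) applied on a $1/4$-net of the sphere.
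- **(F3)** If $n_1\ge n_2+2$, then $\mathbb E(W^\top W)^{-1}=I/(n_1-n_2-1)$. For an independent standard Gaussian $\zeta$, the form $\zeta^\top(W^\top W)^{-1}\zeta$ is distributed as a ratio $\chi^2_{n_2}/\chi^2_{n_1-n_2+1}$ of independent variables (Muirhead, 1982, Chapter 3).
- **(F4)** A quadratic polynomial $Y$ in Gaussian variables satisfies $\mathbb EY^4\le81(\mathbb EY^2)^2$ (Janson, 1997, Chapter 5).

### A.1 Proof of Theorem 3.1

We first check that $p\log N=o(N\ell)$. In case (a), this follows from $p=o(d)$ when $x\ge N^{1/6}$. Otherwise $p\log N\le N^{7/6}\log N/d=o(d)$, because $d\ge(N/\log N)^{2/3}$. In case (b), $N\ell\asymp xd=pd^2/N\ge cpN^{1/3}$.

Choose orthonormal coordinates in cluster $n$ whose first $J$ directions span the null space of $SZ_n^\top$. Write $e=(\zeta,\tilde e)$, where $\zeta\in\mathbb R^J$ holds these coordinates. Split $G$ accordingly into $G_0=[X_0,\zeta_0]$ and $\tilde G$. These are independent standard Gaussian matrices, independent of $(Z,S,R)$.

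Since $K=tI_J\oplus\tilde K$, we can write $F(e)=L(z,\tilde e)$ with $z=b_0+\|\zeta\|^2/2$. As a function of $z$, $L$ is a Laplace transform, so it is decreasing and log-convex. Let $\alpha=(d+J)/2+a_0$. Lemma A.1 gives a number $\kappa_1=\kappa_1(S,R)$ such that
$$\log L(z,\tilde Gv)=\kappa_1+\log\varphi(\tilde Gv)-\alpha\log z+O_P(d+N/k+p\log N),\tag{6}$$
uniformly over $b_0\le z\le d/2$ and unit vectors $v$ with $\|v-v_0\|^2\le3J/p$. Put $z(v)=b_0+\|G_0v\|^2/2$.

By Lemma A.3(iii), with high probability, for every $s>0$,
$$\Pi(\|h\|\le s\mid y)\le N^{Cp}\,\frac{\sup_{\|h\|\le s}F(\epsilon-Xh)}{\sup_{\|h\|\le\sqrt N}F(\epsilon-Xh)}.\tag{7}$$

**Part (a).** We have $1+r^2\le(1+x)^{d/N}=x^{o(1)}$, $pr^2\ge x$, and $p\ge x$. Hence $J\to\infty$ and $p-J\ge p/(1+r^2)=p^{1-o(1)}$.

Let $h_*=X_0^\top(X_0X_0^\top)^{-1}\zeta_0$, so that $z\{v(h_*)\}=b_0$. By (F3), $\|h_*\|^2=\{1+o_P(1)\}r^2$. By (F1), the least singular value of $X_0$ is at least $\sqrt p/\{4(1+r^2)\}$ with high probability. The vector $h_*$ lies in the row space of $X_0$. Therefore, for $\|h\|\le(1-\eta)r$,
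$$\|\zeta_0-X_0h\|=\|X_0(h_*-h)\|\ge\frac{\sqrt p\,(\|h_*\|-\|h\|)}{4(1+r^2)}.$$
It follows that
$$z\{v(h)\}\ge z_*:=\frac{c\eta^2x}{(1+r^2)^3}=x^{1-o(1)},\qquad b_0\le z_*\le d/2.$$

By (5), these $v(h)$ and $v(h_*)$ lie in the range of (6) with high probability. On that range, (F1) gives
$$|\log\varphi(\tilde Gv)-\log\varphi(\tilde Gv_0)|\le\|\tilde G^\top\tilde G-(N-J)I\|\,\|v-v_0\|=O_P(\sqrt{NJ}).$$
This is $o_P(N\ell)$, because $J\le p\ell$ and $p=o(N\ell)$. The remainder in (6) is also $o_P(N\ell)$. Lemma A.3(i), the monotonicity of $L$, and (6) now give
$$\log\frac{F(\epsilon-Xh_*)}{\sup_{\|h\|\le(1-\eta)r}F(\epsilon-Xh)}\ge\alpha\log\frac{z_*}{b_0}-\frac{N'}2\log(1+\|h_*\|^2)-o_P(N\ell)\ge\frac{N\ell}{2}\{\eta-o_P(1)\}.$$
Substitution in (7) proves part (a).

**Part (b).** The gain may now be smaller than the remainder in (6). We therefore use (6) only to bound a slope, and then argue by symmetry.

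Here $J=2$, and the remainder in (6) is $O_P(d)$. Choose constants so that, with probability at least $0.9$, this remainder is at most $Cd$ in absolute value and
$$\|\zeta_0\|\le C,\qquad\|G_0\|\le C\sqrt p,\qquad\|X_0^\top\zeta_0\|\ge c\sqrt p.$$
On this event, $z(v)$ is at most a constant $z_1$ whenever $\|v-v_0\|^2\le6/p$. For a large enough constant $z_2$, (6) gives $\log L(z_1,\tilde Gv)-\log L(z_2,\tilde Gv)\ge d$ for all such $v$. By log-convexity,
$$\log L(z',\tilde Gv)-\log L(z,\tilde Gv)\ge(z-z')d/z_2,\qquad b_0\le z'\le z\le z_1.\tag{8}$$

For a small constant $\gamma>0$, define
$$\theta=\frac{\gamma x}{\sqrt p},\qquad v_1=v_0\cos\theta-\frac{(X_0^\top\zeta_0,0)}{\|X_0^\top\zeta_0\|}\sin\theta.$$
Expanding $\|G_0v_1\|^2$ gives $z(v_1)\le z(v_0)-c\gamma x+C\gamma^2x^2$.

Let $O$ be the reflection that exchanges $v_0$ and $v_1$. Let $\mathcal C$ be the set of unit vectors within $\gamma\theta$ of $v_0$. For $v\in\mathcal C$, both $|z(v)-z(v_0)|$ and $|z(Ov)-z(v_1)|$ are at most $C\gamma^2x$. Since $x$ is bounded, for small $\gamma$ we have
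$$z(Ov)\le z(v)-c\gamma x,\qquad\|Ov-v_0\|^2\le4\theta^2\le6/p.\tag{9}$$

Define $T(\tilde G)=\sup_{v\in\mathcal C}L\{z(v),\tilde Gv\}$. By (5) and Lemma A.3(i), the numerator of (7) with $s=\gamma\theta$ is at most $T(\tilde G)$. Each $Ov$ equals $v(h')$ for some $\|h'\|\le C\theta$, and $N\theta^2=\gamma^2xd$. By (8), (9), and Lemma A.3(i), the denominator of (7) is at least
$$\exp(c\gamma xd-C\gamma^2xd)\,T(\tilde GO).$$

Given $(G_0,Z,S,R)$, the pair $(\tilde G,\tilde GO)$ is exchangeable, because $O$ is orthogonal and $O^2=I$. Thus $T(\tilde GO)\ge T(\tilde G)$ with probability at least $1/2$. For small $\gamma$, (7) then gives $\Pi(\|h\|\le\gamma\theta\mid y)\le e^{-cxd}$ with probability at least $0.4-o(1)$. Since $(\gamma\theta)^2=\gamma^4pk^4/N^2$, part (b) follows.

**Prediction risk.** Let $s\ge1/N$ be the radius of the ball in (a) or (b). On the parameter set of Lemma A.4, the law of $\beta$ given $(\phi,t,y)$ is Gaussian with mean $\bar\beta(\phi)$ and covariance at most $N^CI$. It puts mass at least $N^{-Cp}$ within $s/2$ of its mean. Therefore
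$$\Pi\{\|\bar\beta(\phi)-\beta_0\|\le s/2\mid y\}\le N^{Cp}\,\Pi(\|h\|\le s\mid y)+o_P(1).$$
The right side tends to zero on the events above. Since $X^\top X\succeq NI/2$ with high probability, $\mathcal R\ge cs^2$. ∎

### A.2 Proof of Theorem 3.2

Condition on $(Z,S,R)$. For a function $w$, let $F_w$ be the integral (4) with the prior factor $e^{-b_0/t}$ replaced by $w(t)$. Take $\nu=o(N)$, $\bar w$, and $\bar F=F_{\bar w}$ from Lemma A.6, and put
$$\tilde w(t)=\bar w(t)\big[\min\{\max(t/t_0,1),\,1+x\}\big]^{d'/2},\qquad\tilde F=F_{\tilde w}.$$
Then $\bar F\le\tilde F\le(1+x)^{d'/2}\bar F$. Lemma A.6 gives
$$F(\epsilon-Xh)\le\rho(h)^{-(N-2\nu)}\tilde F\{Gv(h)\},\qquad \tilde F(\epsilon)\le2(1+x)^{d'/2}F(\epsilon),\tag{10}$$
the second with high probability.

The function $d'/t-2(\log\tilde w)'(t)$ is nonpositive for $t<t_0$, because $(\log\bar w)'=\min(b_0/t^2,\nu/t)$. It is nonpositive for $t_0<t<(1+x)t_0$, where the new factor cancels $d'/t$. For larger $t$ it is at most
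$$D=\frac{d'^2}{2b_0(1+x)}.$$
With $\Theta=p\log N+d\min(x,1)$, we have $p(N+D)\le CN\Theta$.

Let $u_0=(1+\eta)\ell+M_N\Theta/N$, $u_j=2^ju_0$, and $\mathcal H_j=\{h:u_j<\log\rho(h)^2\le2u_j\}$. Let $\mu_j$ be the law of $v(h)$ when $h$ has density proportional to $\rho(h)^{-(p+1)}$ on $\mathcal H_j$. By (5), $\mu_j$ is supported within $2\sqrt{u_j}$ of $v_0$. Define
$$Y_j=2\log\Big[1+\int\{\tilde F(Gv)/\tilde F(\epsilon)\}^{1/2}\mu_j(dv)\Big]\ge0.$$
Lemma A.2, applied to the equal mixture of $\mu_j$ and the point mass at $v_0$, gives $\mathbb EY_j\le C(Nu_j\Theta)^{1/2}$. For fixed $\eta'>0$, Markov's inequality gives
$$\sum_{j\ge0}\mathbb P(Y_j>\eta'Nu_j)\le \frac{C}{\eta'\sqrt{M_N}}\to0.$$

With high probability, $\log\{\rho(h)F(\epsilon-Xh)\}$ is $CN^{3/2}$-Lipschitz in $h$ by Lemma A.3(i). Each point of $\mathcal H_j$ lies in the closure of a ball of radius $N^{-2}$ contained in $\mathcal H_j$. Hence
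$$\sup_{\mathcal H_j}\rho(h)F(\epsilon-Xh)\le N^{Cp}\Big[\int_{\mathcal H_j}\{\rho(h)F(\epsilon-Xh)\}^{1/2}dh\Big]^2.$$
Also $\int\rho(h)^{-(p+1)}dh\le C$, since this is half the area of a unit sphere. Lemma A.3(iii) and (10) therefore give
$$\log\Pi(\mathcal H_j\mid y)\le Cp\log N+\tfrac12N\ell-\tfrac12(N-2\nu-2p-3)u_j+Y_j.$$
We have $\ell\le u_j/(1+\eta)$ and $p\log N\le Nu_j/M_N$. For small $\eta'$, with high probability the right side is at most $-cNu_j$ for all $j$. Summing over $j$ completes the proof. ∎

### A.3 Proof of Theorem 3.3

Condition on $(\epsilon,Z,S,R)$, and put $\sigma^2=1+\|\epsilon\|^2/N=O_P(\bar\sigma^2)$. We may assume $\sigma\le N^C$ and, by Lemma A.6, $\bar F(\epsilon)\le2F(\epsilon)$. The event
$$\mathcal E=\{\|X\|\le2\sqrt N,\ \|X^\top\epsilon\|^2\le\sigma^2Np\log N\}$$
has probability tending to one.

Fix $h\ne0$. Put $s=\|h\|^2$, $u=s/\sigma^2$, and $\psi=\min(u,\sqrt u)/16$. Since $-Xh\sim\mathcal N(0,sI)$, completing the square gives
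$$\mathbb E_X\big[F(\epsilon-Xh)e^{-\psi\epsilon^\top Xh/s}\big]=e^{\psi^2\|\epsilon\|^2/(2s)}\,(F*\varphi_{sI})\{(1+\psi)\epsilon\}.$$
We have $\psi^2\|\epsilon\|^2/(2s)\le N\min(u,1)/512$. On $\mathcal E$,
$$|\psi\epsilon^\top Xh/s|\le N\min(u,1)/512+\tfrac12p\log N.$$
Lemmas A.5(i) and A.6 bound the convolution by $2(1+s/t_0)^{d'/2}(1+\psi)^{-N/2}F(\epsilon)$. Using $\log(1+\psi)\ge\frac1{32}\log(1+u)$ and $\min(u,1)\le2\log(1+u)$, we obtain
$$\mathbb E_X\{F(\epsilon-Xh)1_{\mathcal E}\}\le2N^{p/2}(1+s/t_0)^{d'/2}(1+u)^{-N/128}F(\epsilon).\tag{11}$$

Both $1+s/t_0$ and $\rho(h)^2$ are at most $N^C(1+u)$, and $d=o(N)$. Lemma A.3(iii) and Fubini's theorem give
$$\mathbb E_X\{\Pi(\|h\|^2>\sigma^2u_0\mid y)1_{\mathcal E}\}\le N^{C(p+d)}(1+u_0)^{-N/200}.$$
Taking $u_0$ to be a large multiple of $(p+d)\log N/N$ proves (a). Under the half-Cauchy hyperprior, Lemmas A.3, A.5, and A.6 hold with $d'=2a_0+3$. The same argument then proves (b). ∎

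### A.4 Proof of Theorem 3.4

If $p\ge d$, Theorem 3.3(a) suffices. Assume $p<d$, so that $(p+d)\log N=o(N/k)$. We first show that $\Pi(t\le1/2\mid y)\to0$.

Let $\mathrm{LR}(h,t,\Gamma)=\varphi_K(\epsilon-Xh)/\varphi(\epsilon)$. Fix $(S,R)$ and a parameter with $t\le1/2$. The formula for the Hellinger affinity of two Gaussian laws gives
$$\mathbb E(\mathrm{LR}^{1/2}\mid X,Z)\le\prod_\xi\Big(\frac{2\sqrt\xi}{1+\xi}\Big)^{1/2}\le\exp\Big[-c\sum_\xi\min\{1,(\xi-1)^2\}\Big],$$
where $\xi$ runs over the eigenvalues of $K$.

A cluster with $m_i\ge2k$ has at least $m_i/2$ eigenvalues equal to $t$, so it contributes at least $m_i/8$ to the sum. A cluster with $m_i<2k$ and block $K_i$ contributes at least
$$\min(1,\|K_i-I\|_F^2)\ge\sum_{j\le m_i}\min\{Y_{ij}^2,1/(2k)\},\qquad Y_{ij}=(K_i)_{jj}-1.$$
The $Y_{ij}$ are independent copies of $Y=t-1+g^\top Mg$, where $g\sim\mathcal N(0,I_k)$ and $M\succeq0$ is fixed. Considering $\operatorname{tr}M\le1/4$ and $\operatorname{tr}M>1/4$ separately gives
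$$\mathbb EY^2\ge(t-1+\operatorname{tr}M)^2+2(\operatorname{tr}M)^2/k\ge1/(16k).$$
By (F4) and the Paley–Zygmund inequality, $\mathbb P\{Y^2\ge1/(32k)\}\ge c$. Hence $\mathbb E\,\mathrm{LR}^{1/2}\le e^{-cN/k}$.

By Theorem 3.3(a) and Lemma A.4, the posterior concentrates on $\|h\|\le1$, $N^{-2}\le t\le N^2$, $\|\Gamma\|_F\le N$. With high probability, $\log\mathrm{LR}$ is $N^C$-Lipschitz on this set. Markov's inequality on a net of $N^{C(p+d)}$ points shows that, with high probability, $\mathrm{LR}\le e^{-cN/k}$ throughout the part with $t\le1/2$. The Lipschitz bound near $(h,t,\Gamma)=(0,1,0)$ and Lemma A.3(ii) show that the prior integral of $\mathrm{LR}$ is at least $N^{-C(p+d)}$. Thus $\Pi(t\le1/2\mid y)\to0$ in probability.

Now repeat Section A.3 with the numerator restricted to $1/2<t\le N^2$, as Lemma A.3(iii) permits. By Lemma A.5(i), the factor $(1+s/t_0)^{d'/2}$ in (11) becomes $(1+2s)^{d'/2}$. Since $\sigma^2\le3$ with high probability, this is at most $(1+u)^{3d'}$. The final bound becomes $N^{Cp}(1+u_0)^{-N/200}$, which proves the theorem. ∎

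### A.5 Expansion of the Marginal Likelihood

**Lemma A.1.** *Assume (B1)–(B3) and use $\mathcal D(m,J)$. If $k\ge N^{1/4}$, $p\le d\le N/(8m)$, and $2\le J\le d$, then (6) holds.*

*Proof.* Put $W_i=Z_iS^\top(SS^\top)^{-1/2}$ and $A=(SS^\top)^{1/2}B(RR^\top)^{1/2}$. The $W_i$ are standard Gaussian, independent of $(S,R)$, and $K_i=tI+W_iAA^\top W_i^\top$. By (F1), the singular values of $S$ and $R$ exceed $1/4$ with high probability. Condition on such $(S,R)$. Then (3) gives
$$L(z,\tilde e)=\kappa_0\int t^{-\alpha-1}e^{-\{z+\Omega(A)\}/t}\varphi_{\tilde K}(\tilde e)\,dt\,dA,\qquad0\le\Omega(A)\le C\|A\|_F^2.$$
Let $\omega_d$ be the volume of the unit ball in $\mathbb R^d$, and set $\kappa_1=\log(\kappa_0\omega_dd^\alpha)$. Since $L$ decreases in $z$ and $\alpha\le Cd$, it suffices to treat the $O(\log N)$ values $z=2^jb_0\le d$.

*Upper bound.* Suppose that $\tilde e\sim\mathcal N(0,\tilde K)$ given the $W_i$, and average over the $W_i$. One coordinate $e_{i1}$ from each small cluster gives $n-1\ge N/(2m)\ge4d$ independent variables. With $g\sim\mathcal N(0,I_k)$, each satisfies
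$$\mathbb Ee^{-e_{i1}^2/2}=\mathbb E(1+t+\|A^\top g\|^2)^{-1/2}\le\mathbb E\|A^\top g\|^{-1/2}\le C\|A\|_F^{-1/2}.$$
The last step is Jensen's inequality, since $\|A^\top g\|^2/\|A\|_F^2$ is a convex combination of $\chi_1^2$ variables. It follows that
$$\mathbb P_{t,A}(\|\tilde e\|^2\le2N)\le\min\{1,e^N(C\|A\|_F^{-1/2})^{n-1}\}\le\min\{1,(C/\|A\|_F)^{2d}\}.$$
The integral of the last expression over $A$ is at most $C^d\omega_d$. Also $\int t^{-\alpha-1}e^{-z/t}dt\le C^d(d/z)^\alpha$. For fixed $v$, the vector $\tilde Gv$ has density $\varphi$ and is independent of the $W_i$. By Fubini's theorem,
$$\mathbb E\Big[\frac{L(z,\tilde Gv)}{\varphi(\tilde Gv)}1\{\|\tilde Gv\|^2\le2N\}\Big]\le C^de^{\kappa_1}z^{-\alpha}.$$
Apply Markov's inequality on an $N^{-2}$-net of the sphere, which has at most $N^{Cp}$ points. With high probability $\|\tilde G\|^2\le2N$, and Lemma A.3(i) then extends the bound to all $v$.

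*Lower bound.* Let $\mathcal A$ be the set of $k\times k$ matrices $A_0$ with condition number at most $3$ and $1\le\|A_0\|_F^2\le1+1/k$. Their singular values lie between $1/(3\sqrt k)$ and $5/\sqrt k$.

We claim that $\operatorname{vol}(\mathcal A)\ge c^d\omega_d$. By (F1), at least half of the Frobenius unit ball has operator norm at most $3/\sqrt k$. So the set $\{\|\sqrt kA-I\|\le1/2\}$ has volume at least $6^{-d}\omega_d/2$. Its elements have condition number at most $3$ and Frobenius norm at most $3/2$. They therefore occupy a fraction at least $9^{-d}/2$ of all directions. Since $(1+1/k)^{d/2}-1\ge1$, the claim follows.

Let $\mu$ make $t$ uniform on $[z/(4d),z/(2d)]$ and $A_0$ independently uniform on $\mathcal A$. Put $A=\sqrt{1-t}\,A_0$. Then $t\le1/2$, the Jacobian is at least $2^{-d}$, and $\{z+\Omega(A)\}/t\le Cd$. Jensen's inequality gives
$$\log L(z,\tilde Gv)\ge\kappa_1+\log\varphi(\tilde Gv)-\alpha\log z-Cd-\tfrac12U(v),$$
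where
$$U(v)=\mathbb E_\mu\{\log\det\tilde K+v^\top\tilde G^\top(\tilde K^{-1}-I)\tilde Gv\}.$$
It remains to bound $U(v)$ from above by $O_P(d+N/k)$.

For $i<n$, we have $K_i-I=(1-t)(W_iA_0A_0^\top W_i^\top-I)$. Each entry of the last matrix has variance $O(1/k)$ and mean $O(1/k)$. Hence
$$\Xi:=\mathbb E_\mu\sum_{i<n}\|W_iA_0A_0^\top W_i^\top-I\|_F^2=O_P(N/k),$$
and $\Xi$ does not depend on $z$. By (F1) and a union bound, with high probability $W_iW_i^\top\succeq kI/4$ for all $i<n$. On this event $K_i\succeq cI$.

Let $Q=\operatorname{diag}_{i<n}(\mathbb E_\mu K_i^{-1}-I)$. Then $\|Q\|\le C$ and $\|Q\|_F^2\le C\Xi$. The inequality $\log\xi+1/\xi-1\le(\xi-1)^2/\xi$ gives
$$\sum_{i<n}\mathbb E_\mu\log\det K_i+\operatorname{tr}Q\le C\Xi.$$
By (F2) with $u=d+1$, with high probability the small clusters contribute at most $C(\Xi+d)$ to $U(v)$, for all $v$ and all the chosen $z$.

The remaining block of the large cluster is $\tilde K_n=tI_k+\tilde WAA^\top\tilde W^\top$, where $\tilde W$ is $k\times k$ and $\tilde W^\top\tilde W=W_n^\top W_n$. By (F1), $\log\det\tilde K_n\le Ck\log k$ with high probability. Moreover, $\tilde K_n\succeq\tilde W\tilde W^\top/(18k)$. Let $\tilde G_n$ be the corresponding rows of $\tilde G$. For $\|v-v_0\|^2\le3J/p$,
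$$v^\top\tilde G_n^\top\tilde K_n^{-1}\tilde G_nv\le36k\Big\{\|\tilde W^{-1}\tilde G_nv_0\|^2+\frac{3J}p\|\tilde W^{-1}\tilde G_n\|_F^2\Big\}.$$
By (F3), the right side has expectation $36k^2\{1+3J(p+1)/p\}/(J-1)\le Cd$. This completes the bound on $U(v)$. ∎

### A.6 Upper Bound on a Spherical Cap

A *weight* is a bounded, positive, nondecreasing, locally Lipschitz function on $(0,\infty)$. It is *regular* if $e^{b/t}w(t)$ is nondecreasing for some $b>0$.

**Lemma A.2.** *Assume (B1) and (B2), and condition on $(Z,S,R)$. Let $w\ge e^{-b_0/t}$ be a weight with $\int t^{-a_0-1}w\,dt<\infty$. Suppose that $d'/t-2(\log w)'\le D$ almost everywhere, where $D\ge0$. For any probability measure $\mu$ on the unit vectors within $r$ of $v_0$,*
$$2\,\mathbb E\log\int F_w(Gv)^{1/2}\mu(dv)\le\mathbb E\log F_w(\epsilon)+C\big[p+r\{p(N+D)\}^{1/2}\big].$$

*Proof.* The expectation on the right is finite, because $F_w\ge F$ and $F_w$ is integrable. Replace $w$ by $we^{-b/t}$, which preserves the differential inequality. Monotone convergence as $b\downarrow0$ shows that it suffices to treat this regular weight.

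Put $f=\log F_w$. Lemma A.5(ii) gives $\Delta f+\|\nabla f\|^2\le D$ and $e^\top\nabla f(e)\ge-N'$. It also justifies the Gaussian integrations by parts below. For $0<\vartheta\le1/2$, define
$$\Psi(G)=\vartheta^{-1}\log\int e^{\vartheta f(Gv)}\mu(dv),\qquad\Phi(\mu,\vartheta)=\mathbb E\Psi(G).$$
Let $\langle\cdot\rangle$ be the average under the probability measure proportional to $e^{\vartheta f(Gv)}\mu(dv)$. The Laplacian in the entries of $G$ satisfies
$$\Delta\Psi\le\langle\Delta f+\vartheta\|\nabla f\|^2\rangle\le D-\tfrac12\langle\|\nabla f\|^2\rangle.$$
Integration by parts gives $\mathbb E\Delta\Psi=\mathbb E\langle(Gv)^\top\nabla f\rangle\ge-N'$. Therefore
$$\mathbb E\langle\|\nabla f\|^2\rangle\le2(N'+D).\tag{12}$$
This holds for any measure on unit vectors of any dimension.

Let a map $T$ between unit vectors change all inner products by at most $\gamma$. With $G'$ an independent copy of $G$, interpolate by $\sqrt sGv+\sqrt{1-s}\,G'Tv$. This is $[G,G']$ applied to a unit vector, so (12) holds along the path. The variances are constant in $s$. Integration by parts thus shows that the derivative of $\mathbb E\Psi$ is
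$$-\frac\vartheta2\,\mathbb E\big\langle\{v^\top v'-(Tv)^\top Tv'\}\,\nabla f_v^\top\nabla f_{v'}\big\rangle,$$
where $v,v'$ are independent under $\langle\cdot\rangle$, and $\nabla f_v$ is evaluated at the interpolated point. If $T\mu$ is the image of $\mu$, it follows that
$$|\Phi(\mu,\vartheta)-\Phi(T\mu,\vartheta)|\le\vartheta\gamma(N'+D).\tag{13}$$

Let $\mathcal T_0=\{v_0\}$. For $j\ge1$, let $\mathcal T_j$ be a $2^{-j}r$-net of the cap with $\log|\mathcal T_j|\le Cpj$. Since $v^\top v'=1-\|v-v'\|^2/2$, the nearest-point map to $\mathcal T_j$ changes inner products by at most $C2^{-j}r^2$. Put $E_j=\mathbb E\max_{v\in\mathcal T_j}f(Gv)$. Applying (13) to the uniform measure on $\mathcal T_j$ gives
$$E_j\le E_{j-1}+C\vartheta2^{-j}r^2(N+D)+Cpj/\vartheta.$$

Let $j_*\ge0$ be the least integer with $2^{j_*}p\ge r^2(N+D)$. At step $j\le j_*$, take $\vartheta=2^{(j-j_*)/2-1}$. Summation gives $E_{j_*}\le E_0+Cp2^{j_*/2}$. A last use of (13) gives $\Phi(\mu,1/2)\le E_{j_*}+Cp$. The lemma follows because $E_0=\mathbb Ef(\epsilon)$. ∎

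### A.7 Auxiliary Results

Let $\pi_1$ be the prior density of $\beta$ given $t=1$. Let $F_>$ be the integral (4) restricted to $t>1/2$.

**Lemma A.3.** *Assume (B1). The following hold for any proper prior on $\Gamma$ that is independent of $(\beta,t)$.*

*(i) For $\rho\ge1$, $\rho^{-N'}F(e)\le F(\rho e)\le F(e)$. The function $\log F$ is $CN$-Lipschitz.*

*(ii) For $\|\beta\|\le N$, $\pi_1(\beta)\ge N^{-Cp}$. The ratio $\pi(\beta\mid t)/\pi_1(\beta)$ lies between $t^{-1/2}$ and $t^{1/2}$ almost everywhere.*

*(iii) If $\|X\|\le2\sqrt N$, $\|\epsilon\|\le N^C$, and $\|h_1\|\le\sqrt N$, then every Borel set $\mathcal H$ satisfies*
$$\Pi(h\in\mathcal H\mid y)\le\frac{N^{Cp}}{F(\epsilon-Xh_1)}\int_{\mathcal H}\rho(h)F(\epsilon-Xh)\pi_1(\beta_0+h)\,dh.$$
*The same bound holds for $\Pi(h\in\mathcal H,\,1/2<t\le N^2\mid y)$ with $F_>$ inside the integral.*

*Proof.* Integrating out $t$ gives
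$$F(e)\propto\mathbb E_\Gamma\big\{(\det C_\Gamma)^{-1/2}(2b_0+e^\top C_\Gamma^{-1}e)^{-N'/2}\big\}.$$
Since $C_\Gamma\succeq I$, each integrand has the properties in (i). Mixing preserves them.

For the first claim of (ii), restrict the scales to $\delta\in[N,2N]$ and $\lambda_j\in[1,2]$. This event has prior probability at least $c^p/N$, and on it the Gaussian density of $\beta$ is at least $(CN)^{-p}$. For the second claim, the global scale $\omega=\delta\sqrt t$ has density $2\sqrt t/\{\pi(t+\omega^2)\}$. The ratio of this density to its value at $t=1$ lies between $t^{-1/2}$ and $t^{1/2}$.

For (iii), the posterior density of $h$ is proportional to $\pi_1(\beta_0+h)F(e)H(h)$, where $e=\epsilon-Xh$. The factor $H$ is the average of $\pi(\beta\mid t)/\pi_1(\beta)$ under the normalized integrand of (4). Under that law,
$$t\mid\Gamma\sim\mathcal{IG}(N'/2,\;b_0+e^\top C_\Gamma^{-1}e/2).$$
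Part (ii) and Jensen's inequality give
$$\max(H,1/H)\le\mathbb E(t^{1/2}+t^{-1/2}\mid e)\le C(\sqrt N+\|e\|)\le N^C\rho(h).$$
By (i) and (ii), the ball of radius $N^{-2}$ around $h_1$ contributes at least $N^{-Cp}F(\epsilon-Xh_1)$ to the normalizing constant. This proves the displayed bound. For the restricted version, use $\pi(\beta\mid t)\le N\pi_1(\beta)$ in the numerator. ∎

**Lemma A.4.** *Assume (B1)–(B3) and $d\le N$. The posterior probability of $\{N^{-2}\le t\le N^2,\ \|\Gamma\|_F\le N\}$ tends to one in probability. With high probability, $\operatorname{cov}(\beta\mid\phi,t,y)\preceq N^CI$ throughout this set.*

*Proof.* Put $M=C_\Gamma+\delta^2X\Lambda X^\top\succeq I$. Given $(\phi,y)$, we have $t\sim\mathcal{IG}(N'/2,b_0+y^\top M^{-1}y/2)$. Since $\|y\|^2=O_P(N^2)$, the posterior means of $t$ and $1/t$ are $O_P(N)$.

The likelihood of $\phi$ is proportional to $(\det M)^{-1/2}(2b_0+y^\top M^{-1}y)^{-N'/2}$. Replacing $\Gamma$ by $s\Gamma$, with $s\ge1$, multiplies it by at most $s^{N'}$. Integration by parts against the Gaussian prior gives $\mathbb E(\|\Gamma\|_F^2\mid y)\le\sigma_\gamma^2(d+N')$. Markov's inequality proves the first claim.

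The conditional covariance of $\beta$ is at most $t\|C_\Gamma\|(X^\top X)^{-1}$. The second claim follows from (F1) and $q\le N^{C_0}$. ∎

For a weight $w$, let $\Pi_w(\cdot\mid e)$ be the normalized integrand of $F_w(e)$.

**Lemma A.5.** *The following hold for fixed $\sigma_\gamma$. They also hold for half-Cauchy $\sigma_\gamma$, with $d'=2a_0+3$.*

*(i) For $s>0$, $F*\varphi_{sI}\le(1+s/t_0)^{d'/2}F$ and $F_>*\varphi_{sI}\le(1+2s)^{d'/2}F$.*

*(ii) For regular $w$, the first two derivatives of $\log F_w$ grow at most polynomially, and*
$$e^\top\nabla\log F_w(e)\ge-N',\qquad\frac{\Delta F_w(e)}{F_w(e)}\le\int\Big\{\frac{d'}t-2(\log w)'(t)\Big\}\,d\Pi_w(\cdot\mid e).$$

*Proof.* By (3),
$$-2\,\partial_t\log\pi(t,B)\le d'/t-2b_0/t^2.\tag{14}$$
For half-Cauchy $\sigma_\gamma$, the density of $B$ given $t$ mixes $\mathcal N(0,\omega^2I)$ against $2\sqrt t/\{\pi(t+\omega^2)\}$. Hence $|\partial_t\log\pi(B\mid t)|\le1/(2t)$, and (14) holds with $d'=2a_0+3$.

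Convolution with $\varphi_{sI}$ replaces $t$ by $t+s$ in $K$ and leaves $B$ fixed. The right side of (14) is at most $d'/t$, and it is negative for $t<t_0$. Integrating over $[t,t+s]$ gives
$$\pi(t,B)\le\{1+s/\max(t,t_0)\}^{d'/2}\pi(t+s,B),$$
which proves (i).

For regular $w$, the law of $1/t$ given $(\Gamma,e)$ is stochastically dominated by the gamma law with shape $N'/2$ and rate $b$. Together with $K\succeq tI$, this gives the growth bounds. Substituting $\rho^2t$ for $t$ at fixed $\Gamma$ gives
$$F_w(\rho e)=\rho^{-N'}F_{w(\rho^2\,\cdot)}(e).\tag{15}$$
Since $w$ is nondecreasing, the first inequality in (ii) follows.

For the second inequality, use the heat equation $\Delta\varphi_K=2\partial_t\varphi_K$ at fixed $B$. Integrate by parts in $t$, and apply (14) with $e^{-b_0/t}$ replaced by $w$. The boundary terms vanish because $w\le Ce^{-b/t}$, with $C$ depending on $w$. ∎

**Lemma A.6.** *Under either prior of Lemma A.5, suppose that $d'=o(N)$. Put*
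$$\nu=\{N(d'+\sqrt N)\}^{1/2},\qquad\bar w(t)=\sup_{\rho\ge1}\rho^{-2\nu}e^{-b_0/(\rho^2t)},\qquad\bar F=F_{\bar w}.$$
*Then $(\log\bar w)'(t)=\min(b_0/t^2,\nu/t)$, and $F(\rho e)\le\rho^{-(N-2\nu)}\bar F(e)$ for $\rho\ge1$. For every $\Sigma_0$, $\bar F(\epsilon)\le2F(\epsilon)$ with high probability.*

*Proof.* Direct maximization gives $\bar w(t)=e^{-b_0/t}$ for $t\ge b_0/\nu$, and $\bar w(t)\propto t^\nu$ for smaller $t$. This proves the first claim. The second follows from (15).

Condition on $(Z,S,R)$, and let $w=\bar we^{-b/t}$ and $f=\log F_w$. Gaussian integration by parts and $V_0\succeq I$ give
$$\mathbb E\frac{\Delta F_w(\epsilon)}{F_w(\epsilon)}=\mathbb E\big(\epsilon^\top V_0^{-1}\nabla f+\|\nabla f\|^2\big)\ge-\tfrac14\operatorname{tr}V_0^{-1}\ge-N/4.$$
The integrand in Lemma A.5(ii) is at most $d'^2/(8b_0)$ for $t\ge b_0/\nu$. It is at most $-\nu^2/b_0$ for smaller $t$, because $\nu\ge d'$. Consequently
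$$\mathbb E\,\Pi_w(t<b_0/\nu\mid\epsilon)\le C(N+d'^2)/\nu^2=o(1),$$
uniformly in $b$. Also $F(\epsilon)\ge F_w(\epsilon)\,\Pi_w(t\ge b_0/\nu\mid\epsilon)$. Apply Markov's inequality and let $b\downarrow0$. ∎

## References

Bai, R., Boland, M. R. and Chen, Y. (2023). Scalable high-dimensional Bayesian varying coefficient models with unknown within-subject covariance. *Journal of Machine Learning Research* 24. arXiv:1907.06477.

Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Diaconis, P. and Freedman, D. (1986). On inconsistent Bayes estimates of location. *Annals of Statistics* 14, 68–87.

Finocchio, G. and Schmidt-Hieber, J. (2020). Bayesian variance estimation in the Gaussian sequence model with partial information on the means. *Electronic Journal of Statistics* 14. arXiv:1904.04525.

Gelman, A. (2006). Prior distributions for variance parameters in hierarchical models. *Bayesian Analysis* 1, 515–534.

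Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Jeong, S. and Ghosal, S. (2021). Unified Bayesian theory of sparse linear regression with nuisance parameters. *Electronic Journal of Statistics* 15. arXiv:2008.10230.

Li, S., Cai, T. T. and Li, H. (2022). Inference for high-dimensional linear mixed-effects models: A quasi-likelihood approach. *Journal of the American Statistical Association* 117. arXiv:1907.06116.

Moran, G. E., Ročková, V. and George, E. I. (2019). Variance prior forms for high-dimensional Bayesian variable selection. *Bayesian Analysis* 14. arXiv:1801.03019.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16, 1–32.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* 18.

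Sarkar, P., Khare, K. and Ghosh, M. (2023). Posterior consistency in multi-response regression models with non-informative priors for the error covariance matrix in growing dimensions. arXiv:2305.13743.

Sarkar, S., Khare, K. and Srivastava, S. (2025). Bayesian compressed mixed-effects models. arXiv:2507.16961.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9, 1135–1151.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press.
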